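# Accumulation tests for FDR control with an uncertain ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**

An accumulation test moves down a ranked list of hypotheses, sums a transform of the p-values, and rejects the longest initial segment whose average is small. Prior information often supports several conflicting rankings, or only a partial order. We ask whether one accumulation test can follow all of these rankings at once. In the test we propose, each ranking pays the ForwardStop costs $-\log(1-p_i)$ in its own order, and payments to the same hypothesis are pooled. The resulting order depends on the p-values. We prove that the false discovery rate (FDR) is nevertheless controlled in finite samples, with no correction, for every mixture of rankings and arbitrary non-null p-values. Among general rules for dividing payments between ranked lists, we characterize the valid ones: they are exactly the rules that never withdraw weight from an unfinished list. The test can have asymptotic power one where every fixed ranking has low power. Finally, SeqStep and HingeExp cannot be mixed in this way, and no monotone accumulation function that can be mixed improves on ForwardStop.

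## 1 Introduction

When many hypotheses are tested together, earlier studies can indicate where the signals lie. Li and Barber [15] express this information as a ranking and study the family of accumulation tests, which includes ForwardStop [9], SeqStep [1], and their own HingeExp. These tests average evidence along the list, so a run of moderate signals can carry the procedure past a few large p-values.

The information that motivates these tests seldom determines a single ranking. Studies of two related diseases will order the same genetic variants differently. In the dosage data of [15], each of the three higher doses could be used to rank the genes. In other problems the hypotheses are ordered within groups, and we do not know which groups matter. If we merge such lists in advance, a poor list fills the top of the merged ranking with nulls. If we test them separately, we must divide the FDR level among them, even when they nearly agree.

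We therefore ask: *can an accumulation test be run on a probability distribution over rankings, letting the p-values decide how far each ranking advances?* We show that it can, at the nominal FDR level. The choice of accumulation function is essential. HingeExp performs best in the experiments of [15], but its FDR can tend to one when rankings are mixed. ForwardStop remains valid for every mixture.

**Outline** Section 2 defines the test and reviews related work. Section 3 states our results on FDR control and power. The main proofs are in Section 4, and the rest are in the appendix. Section 5 discusses limitations.

## 2 Problem and method

Write $[n]=\{1,\dots,n\}$, and let $\mathcal H_0\subseteq[n]$ be the set of nulls. We make the following assumption throughout.

> **(A)** The null p-values are independent of each other and of the non-null p-values, and each has a nondecreasing density on $[0,1]$.

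Uniform nulls satisfy (A). The non-null p-values may have any joint distribution. The FDR of a rejection set $\widehat S$ is the expectation of $\mathsf{FDP}=|\widehat S\cap\mathcal H_0|/|\widehat S|$, with $0/0=0$. We also set $\max\emptyset=0$.

**Existing methods** An accumulation function is a function $\mathsf h\ge0$ on $[0,1]$ with integral one. For a fixed ranking, the accumulation test at level $\alpha$ rejects the first $\widehat k=\max\{k:\sum_{i\le k}\mathsf h(p_i)\le\alpha k\}$ hypotheses. We call $\mathsf h(p_i)$ the *cost* of hypothesis $i$. Except in Section 3.2.3, we use the ForwardStop costs
$$x_i=-\log(1-p_i)\in[0,\infty].$$

**Following several rankings at once** Let $\nu$ be a distribution over rankings, chosen independently of the p-values. Imagine spending money at total rate one. Each ranking directs its share to the highest hypothesis on its list whose cost is not yet paid. If $S$ is the set already paid for, then hypothesis $i$ receives money at rate
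$$w_i(S)=\nu\{\text{rankings in which $i$ is the first element outside }S\}.\tag{1}$$
More generally, a *rule* $w$ assigns to each $S\subsetneq[n]$ a probability vector $w(S)$ supported on $[n]\setminus S$. We put $w([n])=0$.

**Definition 1** (Mixed accumulation test)**.** Start with $S_0=\emptyset$, $T_0=0$, and residual costs $r_i=x_i$. For $k=1,\dots,n$:

1. Let $\Delta=\min\{r_i/w_i(S_{k-1}):w_i(S_{k-1})>0\}$, and let $i_k$ be the smallest minimizer. If $\Delta=\infty$, set $T_k=\dots=T_n=\infty$ and stop.
2. Subtract $\Delta w_i(S_{k-1})$ from every $r_i$. Set $T_k=T_{k-1}+\Delta$ and $S_k=S_{k-1}\cup\{i_k\}$.

The test rejects $\widehat S=S_{\widehat k}$, where $\widehat k=\max\{k\in[n]:T_k/k\le\alpha\}$.

We say that $i_k$ is *cleared* at time $T_k$, and write $S(t)=\{i_k:T_k\le t\}$. Maximality of $\widehat k$ gives $\widehat S=S(\alpha\widehat k)$. The numerator $T_k$ consists of the full costs of the hypotheses in $S_k$ together with the partial payments made outside $S_k$. These partial payments are the only charge for choosing the order from the data.

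Three special cases of (1) illustrate its range.

- If $\nu$ is a point mass, the test is ForwardStop.
- If $\nu$ is uniform, the test rejects the smallest p-values, and $T_k=\sum_i x_i\wedge x_{(k)}$.
- If $\nu$ is supported on linear extensions of a partial order, every predecessor of a rejected hypothesis is rejected.

For a numerical example, take $\alpha=0.1$ and $x=(0.36,0.02,0.03,0.01,0.05,2)$. ForwardStop rejects nothing under either of the rankings $(1,2,3,6,4,5)$ and $(1,4,5,6,2,3)$. Their equal mixture clears $1,4,2,3,5$ at times $0.36,0.38,0.40,0.46,0.48$, and rejects all five.

**Monotone rules** A step $S\to S\cup\{j\}$ is *admissible* if $w_j(S)>0$. A set is *reachable* if admissible steps lead to it from $\emptyset$.

**Definition 2.** A rule is *monotone* if, for every admissible step $S\to S\cup\{j\}$ from a reachable set,
$$w_i(S\cup\{j\})\ge w_i(S)\quad\text{for all }i\ne j.\tag{2}$$

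Every rule of the form (1) is monotone. So is the rule that divides its weight equally among the first $m$ uncleared hypotheses of a list. The weights of a graphical procedure [5] are also monotone, once any weight leaving the graph is assigned to a dummy non-null hypothesis with $p=1$.

### 2.1 Related work

The closest result is due to G'Sell et al. [9], who prove that ForwardStop controls the FDR on one fixed ranking, using the Rényi representation. Their theorem cannot be applied conditionally on our clearing order. A null that is cleared ahead of a competing non-null has been selected for its small cost. Subsequent improvements to ordered tests [13, 16] also take a single ranking as given.

STAR [14] extends accumulation tests to data-dependent orders by masking the p-values. It adds $\sup\mathsf h$ to the accumulated sum, so a nonempty rejection set must contain at least $\sup\mathsf h/\alpha-1$ hypotheses. Our test has no such minimum and uses no masking, although STAR allows the analyst more freedom.

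For trees and directed acyclic graphs there are top-down procedures [17, 19] and filtered versions of the Benjamini–Hochberg (BH) procedure [12]. None of these reduces to an accumulation test on a chain.

Condition (2) is familiar from familywise error control [8, 11]. For graphical weights, Robertson et al. [18] obtain FDR bounds indirectly, through tail bounds on the FDP. Grandhi et al. [10] give FDR procedures that pass levels along one fixed order. Unlike ours, several of these methods tolerate dependent nulls.

The dynamics defined by (1) are the simultaneous eating algorithm of Bogomolnaia and Moulin [4], with rankings as agents and goods of sizes $x_i$. For uniform $\nu$, the sum $T_k$ is the total time on test from life testing [7]. Our main proof combines a commutation relation of the kind studied by Chafaï and Joulin [6] with the telescoping argument of Benjamini and Yekutieli [3].

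## 3 Theoretical results

### 3.1 False discovery rate control

#### 3.1.1 Finite sample guarantee

**Theorem 1.** *Under (A), the mixed accumulation test with any monotone rule has $\mathsf{FDR}\le\alpha$.*

*More generally, let $\rho$ be any nondecreasing function on subsets of $[n]$, and let $\widehat k_\rho=\max\{k\in[n]:\rho(S(\alpha k))\ge k\}$. Then*
$$\sum_{k=1}^n\frac1k\,\mathbb E\Big[|S(\alpha k)\cap\mathcal H_0|\;\mathbb 1\{\widehat k_\rho=k\}\Big]\le\alpha.\tag{3}$$

The first claim is the case $\rho(S)=|S|$. Other choices give guarantees for filtered discoveries, in the spirit of [12]. On a tree, for instance, the number of elements of $S$ with no descendant in $S$ is nondecreasing. With this $\rho$, reporting only those outer nodes of $S(\alpha\widehat k_\rho)$ controls their FDR.

When the signals are very strong, the FDR can be computed exactly. It depends neither on the rule nor on the positions of the nulls.

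**Theorem 2.** *Suppose there are $n_0$ uniform nulls and every non-null p-value is zero. Then, for every rule,*
$$\mathsf{FDR}=\frac1n\,\mathbb E\big[n_0\wedge\mathsf{Poisson}(\alpha n)\big].$$

This tends to $\alpha$ as $n\to\infty$ whenever $\liminf n_0/n>\alpha$. The constant in Theorem 1 is therefore sharp along every sequence of mixtures.

#### 3.1.2 Which rules are valid?

Since Theorem 2 holds for all rules, one might expect monotonicity to be unnecessary. In fact it is exactly the right condition.

Let $w$ be a rule on $[m]$, and partition $[n]$ into nonempty ranked lists $L_1,\dots,L_m$. The corresponding *expansion* of $w$ gives weight $w_r(\{q:L_q\subseteq S\})$ to the first element of $L_r\setminus S$. Thus $w$ divides the payments between lists, and each list is worked through in order.

**Theorem 3.** *The following are equivalent:*

1. *The rule $w$ is monotone.*
2. *Every expansion of $w$ has $\mathsf{FDR}\le\alpha$, for every $\alpha\in(0,1)$ and every distribution satisfying (A).*

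*Quantitatively, let $\emptyset=U_0\to\dots\to U_b$ be admissible steps for $w$, and put*
$$\Gamma=\sum_{r\notin U_b}\ \max_{0\le l\le b}w_r(U_l).$$
*For every $\epsilon>0$, some expansion has worst-case FDR at least $(\Gamma-\epsilon)\alpha$ for all sufficiently small $\alpha$.*

*Remark* 1. It also matters that the weights sum to one. Familywise procedures may leave weight unused and release it later, as in serial gatekeeping. Here that can give $\mathsf{FDR}>1.05\,\alpha$, even though (2) holds and the unused weight is charged to $T_k$. Appendix A.5 gives an example.

### 3.2 Power

#### 3.2.1 Guaranteed discoveries

**Proposition 1.**

*(a) Let $w$ be given by (1). Let $A=A_1\cup\dots\cup A_m$, where $A_r$ is an initial segment of the ranking with $\nu$-probability $\beta_r>0$. If*
$$\sum_{i\in A_r}x_i\le\alpha\beta_r|A|\quad\text{for every }r,$$
*then $A\subseteq\widehat S$.*

*(b) Let $w$ be monotone. Build a set $A$ from $\emptyset$ by repeatedly adding some $i$ with $w_i(A)>0$ and $p_i\le1-e^{-\alpha w_i(A)}$. Then $A\subseteq\widehat S$.*

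By (a), the test retains every discovery that ForwardStop makes on a ranking $\pi$ at level $\nu(\pi)\alpha$. If the rankings agree on the top *set*, however they order it, the full level $\alpha$ applies to that set. Taking singletons shows that the test also contains weighted BH applied to the $x_i$, with weights $w_i(\emptyset)$. By (b), it contains the associated weighted Šidák procedure at familywise level $1-e^{-\alpha}$.

#### 3.2.2 An asymptotic comparison

Consider $m$ groups, each a ranked list of more than $s$ hypotheses. Each group is *active* independently with probability $\gamma\in(0,1)$. In an active group, positions $2,\dots,s+1$ are non-null, with i.i.d. p-values whose costs have mean $\mu$. All other hypotheses, including the first in each group, are uniform nulls.

Let $\nu$ be uniform on $m$ rankings, where the $r$th ranking begins with group $r$ in its given order. Power is the fraction of non-nulls rejected.

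**Theorem 4.** *Fix the non-null distribution, with $0<\mu<\gamma\alpha$, and let $m,s\to\infty$. The power of the mixed accumulation test tends to one in probability. In contrast, the expected power is*

*(a) at most $\alpha/(1-\gamma)+o(1)$ for any procedure with $\mathsf{FDR}\le\alpha$ that rejects an initial segment of a ranking fixed in advance;*

*(b) $o(1)$ for ForwardStop applied within each group at level $\alpha/m$;*

*(c) at most $\alpha$ for any procedure that has $\mathsf{FDR}\le\alpha$ under the global null and decides whether to reject anything using only the first p-value of each group.*

Part (a) covers every way of merging the lists beforehand. Part (c) covers top-down procedures, which stop unless a root passes its test.

#### 3.2.3 Choosing the accumulation function

Definition 1 can be run with any costs $\mathsf h(p_i)$. We also allow a constant correction $c\ge0$, replacing $T_k$ by $c+T_k$ in the definition of $\widehat k$.

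Let $U$ be uniform on $[0,1]$. For nondecreasing $\mathsf h$, paying up to the amount $\mathsf h(u)$ for a null costs $\mathbb E[\mathsf h(U\wedge u)]$ on average, and clears it with probability at least $u$. This suggests the condition
$$\mathbb E[\mathsf h(U\wedge u)]\ge u\quad\text{for all }u\in(0,1).\tag{4}$$
ForwardStop satisfies (4) with equality. In reliability theory, (4) is the property "new better than used in expectation" [2].

**Theorem 5.** *Let $\mathsf h$ be a nondecreasing accumulation function with $\mathsf h(0)=0$.*

*(a) Suppose (4) fails. For every $\alpha\in(0,1)$ and $c\ge0$, the test with uniform $\nu$ has $\liminf\mathsf{FDR}>\alpha$ along some sequence of problems satisfying (A). For SeqStep and HingeExp with parameter $C>1$, the FDR tends to one under the global null.*

*(b) Suppose (4) holds. For every p-value $p$ with nonincreasing density and every $u\in(0,1]$,*
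$$\mathbb E[\mathsf h(p\wedge u)]\ge\mathbb E[-\log(1-p\wedge u)].$$

Among the functions in this class that can be mixed, ForwardStop therefore has the smallest expected payment, for all thresholds and all such alternatives simultaneously. At $u=1$, where (b) is a classical comparison with the exponential distribution [2], this payment is the quantity that determines asymptotic power in [15, Theorem 3].

## 4 Proofs

### 4.1 Proof of Theorem 1 (FDR control)

The usual proof for BH bounds the contribution of each null separately. Here the weight of a null is random and is reused after the null is cleared. We instead follow one randomly chosen unit of weight as it passes between hypotheses. We first do this for costs that make the process Markov, and then take a limit.

#### Continuity in the costs

Let $\tau_i\in[0,\infty]$ be the clearing time of $i$, and let $\mathsf{pay}_i(t)=\int_0^tw_i(S(s))\,\mathsf ds$. By construction,
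$$\mathsf{pay}_i(t)\le x_i,\quad\text{with strict inequality if }w_i(S(t))>0.\tag{5}$$

**Lemma 1.** *Let $w$ be monotone, with smallest positive weight $w_*$.*

*(a) If $S\subseteq S'$ are reachable and $i\notin S'$, then $w_i(S)\le w_i(S')$.*

*(b) If $\delta\ge0$ and two cost vectors satisfy $x_i'\le x_i+\delta$ for all $i$, then $\tau_i'\le\tau_i+n\delta/w_*$ for all $i$.*

*Proof.* (a) Enumerate $S$ as $a_1,a_2,\dots$ and $S'$ as $b_1,b_2,\dots$, both by admissible steps. Put $U_{k,l}=\{a_1,\dots,a_k,b_1,\dots,b_l\}$. Call $i$ available at $U$ if $i\in U$ or $w_i(U)>0$. By (2), admissible steps from reachable sets preserve availability.

We claim, by induction on $k+l$, that $U_{k,l}$ is reachable and that $a_{k+1}$ and $b_{l+1}$, when defined, are available there. If $k\ge1$, then $U_{k,l}$ is at most one admissible step from $U_{k-1,l}$. Hence it is reachable and $b_{l+1}$ remains available. For $k=0$ this holds by the choice of the enumeration. The argument for $a_{k+1}$ is symmetric. Taking $k=|S|$ gives an admissible path from $S$ to $S'$, along which we apply (2).

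(b) Let $\eta=\delta/w_*$ and $u_k=T_k+k\eta$, with $T_k$ computed from $x$. We show by induction that $i_k\in S'(u_k)$ whenever $T_k<\infty$, where $S'(\cdot)$ is the process for $x'$.

Suppose this first fails at $k$. For $l\le k$ and $s\in[u_{l-1},u_l]$, the set $S'(s)$ contains $S_{l-1}$ but not $i_k$. By (a),
$$\mathsf{pay}'_{i_k}(u_k)\ge\sum_{l\le k}(T_l-T_{l-1}+\eta)\,w_{i_k}(S_{l-1})\ge x_{i_k}+\delta\ge x'_{i_k}.$$
Also $w_{i_k}(S'(u_k))\ge w_{i_k}(S_{k-1})>0$. This contradicts (5). □

#### A Markov model and a tagged unit of weight

Suppose for now that the costs have the following form.

> **(P)** Each $x_i$ is a sum of $N_i\ge1$ exponential *phases*, with rates $\lambda_i(0),\dots,\lambda_i(N_i-1)\ge0$. All phases are independent, and the last phase of each null has rate one.

A phase of rate zero is infinite. Let $Z_{t,i}$ count the phases of $i$ fully paid by time $t$. For a state $z$, write $w(z)$ and $\rho(z)$ for the values at the cleared set $\{i:z_i=N_i\}$. By memorylessness, $Z$ is a finite Markov chain with generator
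$$\mathcal A\Phi(z)=\sum_jw_j(z)D_j\Phi(z),\qquad D_j\Phi(z)=\lambda_j(z_j)\,[\Phi(z+e_j)-\Phi(z)],$$
where $D_j\Phi(z)=0$ if $z_j=N_j$. Add an index $0$ with $D_0=0$, whose weight is one when everything is cleared and zero otherwise. Then $w(z)$ is always a probability vector.

For $z$ with reachable cleared set and $i\in[n]$ with $w_i(z)>0$, define
$$g_{ij}(z)=\frac{w_j(z+e_i)-w_j(z)\mathbb 1\{j\ne i\}}{w_i(z)},\qquad j=0,\dots,n.$$
These numbers sum to one, and they are nonnegative by (2).

Using additional randomness, we construct a *tag* $J_t$. Draw $J_0$ from $w(\emptyset)$. When $Z$ jumps from $z$ to $z+e_i$ and the tag is at $i$, move it to $j$ with probability $g_{ij}(z)$. Otherwise leave it in place. The tag always sits at an index of positive weight, and $(Z,J)$ is a Markov chain. Denote its generator by $\widetilde{\mathcal A}$.

**Lemma 2.**

*(a) $\mathbb P\{J_t=j\mid (Z_s)_{s\ge0}\}=w_j(Z_t)$.*

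*(b) If $u(z,j)=D_j\Phi(z)$, then $\widetilde{\mathcal A}u(z,i)=D_i\mathcal A\Phi(z)$ at every state $(z,i)$ of the tagged chain.*

*Proof.* Statement (a) holds at time zero. It is preserved at each jump $z\to z+e_i$, because
$$w_j(z)\mathbb 1\{j\ne i\}+w_i(z)g_{ij}(z)=w_j(z+e_i).$$

In (b), both sides vanish for $i=0$. Otherwise, write $\lambda=\lambda_i(z_i)$ and separate jumps of the tagged coordinate from the others:
$$\widetilde{\mathcal A}u(z,i)=\sum_{j\ne i}w_j(z)D_jD_i\Phi(z)+\lambda w_i(z)\Big[\sum_jg_{ij}(z)D_j\Phi(z+e_i)-D_i\Phi(z)\Big].$$
For $j\ne i$, the operators act on different coordinates and commute, so
$$D_jD_i\Phi(z)=\lambda\,[D_j\Phi(z+e_i)-D_j\Phi(z)].$$
Substituting this and the definition of $g$ gives
$$\widetilde{\mathcal A}u(z,i)=\lambda\Big[\sum_jw_j(z+e_i)D_j\Phi(z+e_i)-\sum_jw_j(z)D_j\Phi(z)\Big]=D_i\mathcal A\Phi(z).\qquad\square$$

#### A supermartingale

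Say that *checkpoint $l$ succeeds* if $\rho(Z_{\alpha l})\ge l$. Thus $\widehat k_\rho\ge k$ exactly when some checkpoint in $\{k,\dots,n\}$ succeeds.

For $t\in[0,\alpha n]$, let $B_t^k$ indicate that one of these checkpoints with $\alpha l\le t$ succeeds. Let $\Phi^k(t,z)$ be the probability that one with $\alpha l>t$ succeeds, for the chain started from $z$ at time $t$. Define
$$\phi_t^k(z)=B_t^k+(1-B_t^k)\,\Phi^k(t,z),\qquad M_t^k=\phi_t^k(Z_t)+D_{J_t}\phi_t^k(Z_t).$$
The first term of $M_t^k$ is the conditional probability of $\{\widehat k_\rho\ge k\}$ given the past. The second measures the effect of an extra payment at the tag. Note that $1\ge\phi_t^1\ge\dots\ge\phi_t^{n+1}=0$.

**Lemma 3.** *For each $k$, the process $M^k$ is a bounded, right-continuous supermartingale in the filtration of $(Z,J)$, and $M^k_{\alpha n}=\mathbb 1\{\widehat k_\rho\ge k\}$.*

*Proof.* Between checkpoints, $B^k$ is constant and $(\partial_t+\mathcal A)\Phi^k=0$. On functions of $z$ alone, $\widetilde{\mathcal A}$ agrees with $\mathcal A$. By Lemma 2(b), the function $\Phi^k(t,z)+D_j\Phi^k(t,z)$ is therefore annihilated by $\partial_t+\widetilde{\mathcal A}$. Hence $M^k$ is a martingale between checkpoints.

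Now let $t=\alpha l$ with $l\ge k$. Almost surely the chain does not jump at $t$. If $B^k_{t-}=1$, then $M^k$ remains equal to one. Otherwise, we use
$$\Phi^k(t-,z)=\begin{cases}1,&\rho(z)\ge l,\\ \Phi^k(t,z),&\rho(z)<l.\end{cases}$$
If $\rho(Z_t)\ge l$, then $\Phi^k(t-,\cdot)$ equals one at $Z_t$ and at every larger state, since $\rho$ is nondecreasing. So $M^k_{t-}=1=M^k_t$.

If $\rho(Z_t)<l$, then $\Phi^k(t-,\cdot)-\Phi^k(t,\cdot)$ is nonnegative and vanishes at $Z_t$. Applying $D_{J_t}$ shows that $M^k_{t-}\ge M^k_t$.

Thus $M^k$ never jumps upward at a checkpoint. Its terminal value follows from $\Phi^k(\alpha n,\cdot)=0$. □

#### Completing the proof

*Proof of Theorem 1 under (P).* Call $(z,j)$ *live* if $j\in\mathcal H_0$ and $z_j=N_j-1$. Let $I_t$ indicate that $(Z_t,J_t)$ is live. The last phase of a null has rate one, so
$$M_t^k=\phi_t^k(Z_t+e_{J_t})\quad\text{when }I_t=1.\tag{6}$$
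In particular, whenever $I_t=1$ or $t=\alpha n$,
$$1\ge M_t^1\ge M_t^2\ge\dots\ge M_t^{n+1}=0.\tag{7}$$

A null $j$ is cleared with intensity $w_j(Z_t)\mathbb 1\{(Z_t,j)\text{ live}\}$. The strong Markov property at its clearing time, followed by the compensation formula, gives
$$\mathbb P\{\tau_j\le\alpha k,\ \widehat k_\rho=k\}=\mathbb E\int_0^{\alpha k}w_j(Z_t)\,\mathbb 1\{(Z_t,j)\text{ live}\}\,(\phi_t^k-\phi_t^{k+1})(Z_t+e_j)\,\mathsf dt.$$
Summing over the nulls and using Lemma 2(a) and (6), we obtain
$$v_k:=\mathbb E\Big[|S(\alpha k)\cap\mathcal H_0|\,\mathbb 1\{\widehat k_\rho=k\}\Big]=\mathbb E\int_0^{\alpha k}I_t\,(M_t^k-M_t^{k+1})\,\mathsf dt.\tag{8}$$

Next we change to a clock that runs only while the tag is live. Put
$$\ell(t)=\int_0^tI_s\,\mathsf ds\le t,\qquad\sigma_y=\inf\{t:\ell(t)>y\}\wedge\alpha n,\qquad q_k(y)=\mathbb E[M^k_{\sigma_y}].$$
The stopping times $\sigma_y$ are nondecreasing in $y$. By Lemma 3 and optional stopping, each $q_k$ is nonincreasing. By right-continuity, either $I_{\sigma_y}=1$ or $\sigma_y=\alpha n$, so (7) holds at every $\sigma_y$. Changing variables in (8) and enlarging the range of integration gives
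$$v_k=\mathbb E\int_0^{\ell(\alpha k)}(M^k_{\sigma_y}-M^{k+1}_{\sigma_y})\,\mathsf dy\le\int_0^{\alpha k}(q_k-q_{k+1})\,\mathsf dy.$$
The average of the nonincreasing function $q_{k+1}$ over $[0,\alpha k]$ is at least its average over $[0,\alpha(k+1)]$. Therefore
$$\sum_{k=1}^n\frac{v_k}k\le\sum_{k=1}^n\left[\frac1k\int_0^{\alpha k}q_k\,\mathsf dy-\frac1{k+1}\int_0^{\alpha(k+1)}q_{k+1}\,\mathsf dy\right]=\int_0^\alpha q_1\,\mathsf dy\le\alpha.\qquad\square$$

*Proof of Theorem 1 under (A).* A nondecreasing density is a mixture of uniform densities on intervals $[a,1]$. Each null cost can therefore be written as $d_i+E_i$, with $d_i\ge0$ independent of $E_i\sim\mathsf{Exp}(1)$. For non-nulls put $d_i=x_i$, and condition on all the $d_i$.

Replace each $d_i$ by an independent sum of $N$ exponential phases of rate $N/(d_i+1/N)$, taking rate zero if $d_i=\infty$. The new costs satisfy (P). As $N\to\infty$, the finite costs converge in probability to the original ones. By Lemma 1(b), applied in both directions, so do the clearing times.

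The left side of (3) is the expectation of a bounded function of the indicators $\mathbb 1\{\tau_i\le\alpha k\}$. Hence (3) passes to the limit at every level $\alpha'$ for which no $\tau_i$ has an atom at a point $\alpha'k$. Only countably many levels are excluded. Finally, let $\alpha'\downarrow\alpha$ through the remaining levels. The indicators converge pointwise, and bounded convergence gives (3). □

### 4.2 Proof of Theorem 3 (characterization)

Suppose $w$ is monotone. An admissible step of an expansion either leaves the set of finished lists unchanged or changes it by an admissible step of $w$. In both cases, no uncleared hypothesis loses weight. The expansion is thus monotone, and Theorem 1 applies.

If $w$ is not monotone, choose an admissible path whose last step lowers the weight of some $i\notin U_b$. Then
$$\Gamma\ge1+w_i(U_{b-1})-w_i(U_b)>1.$$
It remains to prove the quantitative claim.

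Fix an integer $K\ge2$. Put $t_0=0$ and $t_l=\alpha K^l$ for $l\ge1$. We build two kinds of list.

- If $j$ is the element added in the step $U_{l-1}\to U_l$, then $L_j$ is a single non-null of cost $\sum_{a=0}^{l-1}(t_{a+1}-t_a)\,w_j(U_a)$.
- If $r\notin U_b$, choose $l$ maximizing $w_r(U_l)$, call the maximum $\bar w_r$, and put $K_r=K^{l+1}$. Then $L_r$ consists of one uniform null, followed by $K_r$ non-nulls of cost zero, followed by one non-null of cost one.

The total size $n$ does not depend on $\alpha$. Take $\alpha<1/n$, so that no list of the second kind is finished by time $\alpha n$. Up to that time, the set of finished lists is $U_l$ during $[t_l,t_{l+1})$ for $l<b$, and $U_b$ afterwards. List $r\notin U_b$ therefore receives at least $\alpha K_r(1-1/K)\bar w_r$ by time $\alpha K_r$.

Let $\mathcal E_r$ be the event that the null in $L_r$ costs less than this amount and every other null costs more than $\alpha n$. These events are disjoint. Almost surely on $\mathcal E_r$, the null and its $K_r$ followers are cleared by time $\alpha K_r$, and so are rejected. At most $K_r+m$ hypotheses are cleared by time $\alpha n$, so $\mathsf{FDP}\ge1/(K_r+m)$. Consequently
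$$\liminf_{\alpha\to0}\frac{\mathsf{FDR}}\alpha\ge\sum_{r\notin U_b}\Big(1-\frac1K\Big)\frac{K_r}{K_r+m}\,\bar w_r.$$
The right side tends to $\Gamma$ as $K\to\infty$. □

## 5 Conclusion

An accumulation test does not need a single ranking. With ForwardStop costs, any mixture of rankings can be followed at the nominal FDR level, and monotonicity characterizes the valid ways to divide payments between lists.

The guarantee requires independent nulls with nondecreasing densities, so discrete permutation p-values should first be randomized to be uniform. Mixing also has a cost in power: weight assigned to a useless ranking is spent on nulls, and Theorem 3 shows that it cannot simply be withdrawn. The power comparisons here are theoretical, and we have not evaluated the test on data. It would be useful to learn how $\nu$ should be chosen in practice, and what correction would allow weight to move toward the rankings that are producing discoveries.

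## A Appendix: remaining proofs

### A.1 Proof of Theorem 2 (exact FDR)

Assume $n_0\ge1$. A non-null with positive weight is cleared without delay, so time passes only when all the weight is on nulls. By memorylessness, each such waiting time is $\mathsf{Exp}(1)$, independently of the past and of which null is cleared. The null clearing times are therefore the first $n_0$ points of a unit-rate Poisson process $\Pi$, independent of the clearing order.

Condition on this order. For $j<n_0$, let $R_j$ be the number of hypotheses preceding the $(j+1)$st null. Put $R_{n_0}=n$ and $b_j=\alpha R_j$. The number of false discoveries is
$$V=\max\{j\le n_0:\Pi(b_j)\ge j\},$$
and $\widehat k=R_V$. Define $V^+\ge1$ in the same way, with $\Pi+1$ in place of $\Pi$.

For $1\le j<n_0$, the event $\{V=j\}$ says that $\Pi(b_j)=j$ and $\Pi(b_l)<l$ for $j<l\le n_0$. We have
$$\frac j{b_j}\,\mathbb P\{\Pi(b_j)=j\}=\mathbb P\{\Pi(b_j)=j-1\},$$
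so independence of increments gives $(j/b_j)\,\mathbb P\{V=j\}=\mathbb P\{V^+=j\}$. Writing $Y=\Pi(\alpha n)$, we obtain
$$\mathsf{FDR}=\alpha\,\mathbb P\{V^+<n_0\}+\frac{n_0}n\,\mathbb P\{Y\ge n_0\}.$$
The first term equals $\alpha\,\mathbb P\{Y\le n_0-2\}=\mathbb E[Y\,\mathbb 1\{Y<n_0\}]/n$, which proves the formula. □

### A.2 Proof of Proposition 1 (guaranteed discoveries)

In both parts it suffices to show that $A\subseteq S(\alpha|A|)$, since this implies $\widehat k\ge|A|$.

(a) Let $t=\alpha|A|$, and suppose $A_r\not\subseteq S(t)$. Throughout $[0,t]$, the total weight on $A_r$ is at least $\beta_r$. Hence
$$\sum_{i\in A_r}\mathsf{pay}_i(t)\ge\beta_rt\ge\sum_{i\in A_r}x_i.$$
Some element of $A_r$ has positive weight at time $t$, so this contradicts (5).

(b) Let $A_l$ be the set after $l$ additions, and let $i$ be the $l$th element added. Assume inductively that $A_{l-1}\subseteq S(\alpha(l-1))$. If $i\notin S(\alpha l)$, then by Lemma 1(a) its weight is at least $w_i(A_{l-1})>0$ throughout $[\alpha(l-1),\alpha l]$. It therefore receives at least $\alpha w_i(A_{l-1})\ge x_i$, contradicting (5). □

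### A.3 Proof of Theorem 4 (asymptotic comparison)

Choose $\mu'\in(\mu,\gamma\alpha)$. Let $G$ be the set of active groups whose first $s+1$ costs sum to at most $\mu'(s+1)$. Both $|G|/m$ and the fraction of active groups tend to $\gamma$ in probability. Apply Proposition 1(a) to the first $s+1$ hypotheses of each group in $G$, with $\beta_r\ge1/m$. Its condition holds once $\mu'\le\alpha|G|/m$. Hence the power tends to one.

(a) Call positions $2,\dots,s+1$ of every group *candidates*. Among the first $k$ hypotheses of the fixed ranking, let $a(k)$ count the candidates and $Y(k)$ the non-nulls. Then $Y(k)$ has mean $\gamma a(k)$ and variance at most $ms^2$. Both sequences are nondecreasing, and $a$ rises to $ms$ in steps of at most one. Chebyshev's inequality on a finite grid therefore gives
$$\max_k|Y(k)-\gamma a(k)|=o_{\mathbb P}(ms).$$
Fix $\epsilon\in(0,1-\gamma)$. With probability tending to one, every initial segment with power at least $\epsilon$ has $\mathsf{FDP}\ge1-Y(k)/a(k)\ge1-\gamma-\epsilon$. FDR control then bounds the expected power by $\epsilon+\alpha/(1-\gamma-\epsilon)+o(1)$. Let $\epsilon\downarrow0$.

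(b) Condition on which groups are active. Choose $\delta>0$ such that every cost exceeds $\delta$ with probability at least $2\delta$. By Hoeffding's inequality, the first $k$ costs of a group sum to less than $\delta^2k$ with probability at most $e^{-2\delta^2k}$. Once $\alpha/m<\delta^2$, the expected number of rejections per group is at most $\sum_kke^{-2\delta^2k}<\infty$. The expected power is thus $O(1/s)$.

(c) The first p-values of the groups have the same distribution as under the global null. The probability of any rejection is therefore at most $\alpha$. □

### A.4 Proof of Theorem 5 (choice of accumulation function)

(a) Let (4) fail at $u$. Put $t=\mathsf h(u)$, $F=\mathbb P\{\mathsf h(U)\le t\}$, and $G=\mathbb E[\mathsf h(U)\wedge t]$. Then $G<u\le F$. Choose $\varphi\in(\alpha,1]$ with $\varphi G/F<\alpha$, and then choose $\pi_0\in(0,1]$ with
$$\frac{\pi_0F}{\pi_0F+1-\pi_0}=\varphi.$$
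Take $\lceil\pi_0n\rceil$ uniform nulls, and set all other p-values to zero.

Under uniform $\nu$, hypotheses are cleared in order of cost. The set $A=\{i:\mathsf h(p_i)\le t\}$ is cleared by time $\sum_i\mathsf h(p_i)\wedge t$. By the law of large numbers,
$$\frac{c+\sum_i\mathsf h(p_i)\wedge t}{|A|}\to\frac{\varphi G}F<\alpha,\qquad\frac{|A\cap\mathcal H_0|}{|A|}\to\varphi.$$
So $A$ is rejected with probability tending to one. Any further rejections are null, and hence $\liminf\mathsf{FDR}\ge\varphi$. SeqStep and HingeExp vanish on $[0,1-1/C]$, so for them we may take $G=0$ and $\varphi=\pi_0=1$.

(b) Put $\delta(u)=\mathsf h(u)+\log(1-u)$ and $K(u)=\int_0^u\delta$. Condition (4) says that
$$K(u)+(1-u)\,\delta(u)\ge0.$$
Thus $K(u)/(1-u)$ is nondecreasing on $[0,1)$, and so $K\ge0$.

A nonincreasing density is a mixture of uniform densities on intervals $[0,a]$, so it suffices to treat $p\sim\mathsf{Unif}[0,a]$. If $a\le u$, then $a\,\mathbb E[\delta(p\wedge u)]=K(a)\ge0$. If $a>u$, then
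$$a\,\mathbb E[\delta(p\wedge u)]=K(u)+(a-u)\,\delta(u).$$
This is affine in $a$ and nonnegative at both $a=u$ and $a=1$. □

### A.5 The example for Remark 1

Let $\alpha=1/(2n)$. Hypotheses 1 and 2 have constant weights $1-\alpha$ and $\alpha$ until each is cleared. Once both are cleared, weight one moves down the list $3,\dots,n$. Hypotheses 1 and 3 are uniform nulls, $x_2=\alpha/4$, and all other costs are zero.

For large $n$, we have $\mathsf{FDP}=1$ if $x_1\le\alpha(1-\alpha)$ and $x_3>1/4$. We have $\mathsf{FDP}=2/n=4\alpha$ on the disjoint event
$$T_n=\max\{x_1/(1-\alpha),\,1/4\}+x_3\le1/2.$$
Hence
$$\liminf_{n\to\infty}\frac{\mathsf{FDR}}\alpha\ge e^{-1/4}+4\int_0^{1/4}e^{-y}\big(1-e^{-(1/2-y)}\big)\,\mathsf dy=4-3e^{-1/4}-e^{-1/2}>1.05.$$
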